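# Max-SAT with Finitely Many Forbidden Interlacings has a PTAS or an NP-Hard Gap.

Claude

*Autonomous unpublished manuscript*

**Abstract. Write the clauses of a formula on a line and draw an arc between any two that contain opposite literals. We forbid an arbitrary finite set of configurations of arcs with distinct ends and prove a dichotomy for unweighted Max-SAT. If the allowed graphs of arcs have sublinear separators, there is a polynomial time approximation scheme (PTAS). Otherwise, it is NP-hard to distinguish satisfiable formulas from formulas where a constant fraction of the clauses must fail. For instance, forbidding three pairwise interlaced arcs gives a PTAS, while forbidding four leaves the problem hard.**

## 1. Introduction.

A *formula* is a list $F=[C_1,\dots,C_n]$ of nonempty clauses, whose literals are nonzero integers. Let $\mathrm{val}(F)$ be the largest fraction of clauses that can be satisfied together, that is, in which one can choose a literal without choosing two opposite ones. Burckel [1] proved that SAT is in P when no two conflicts between clauses are interlaced, and asked what this geometry can give for interlaced formulas. We answer the approximation version of this question for every finite set of forbidden interlacings.

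Conflict graphs of bounded treewidth are studied in [2]. Small separators have been a source of approximation schemes since [3], and Dvořák [4] asked whether their absence forces hardness of approximation. We prove that it does for Max-SAT on our classes. Some of these classes are known to contain expanders [5], [6], but expansion alone provides no reduction. Nearby hardness results concern independent sets in graphs of bounded twin-width, under the Exponential Time Hypothesis [7], and constraints on de Bruijn graphs [8].

The main step, in Sections 3 and 4, is structural: a class that cannot be cut into small pieces contains short subdivisions of all graphs made of a fixed number of increasing maps. Section 5 proves the form of the PCP theorem that we need on such graphs.

## 2. Forbidden Interlacings.

**Definition.** *The conflict graph of $F$ has the ordered vertices $1<\dots<n$, with an edge $ij$ when the distinct clauses $C_i,C_j$ contain opposite literals. A pattern is a perfect matching on a nonempty ordered set. An ordered graph contains the pattern if some increasing injection sends its edges to edges. For a set $\Pi$ of patterns, an ordered graph is $\Pi$-free if it contains none of them. A formula is $\Pi$-free if its conflict graph is.*

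We write patterns as words, with one letter for each edge. The non-interlaced formulas of [1] are the $abab$-free ones. The formula $[(1),(2),(3),(-1),(-2),(-3)]$ contains $abcabc$ and is $abba$-free.

**Definition.** *The set $\Pi$ is tame if for every $\varepsilon>0$ there is $c$ such that every $\Pi$-free graph on $n$ vertices can be cut into components of at most $c$ vertices by removing at most $\varepsilon n$ vertices. Otherwise, $\Pi$ is wild.*

Tameness is usually called hyperfiniteness of the class.

**Theorem 1.** *Let $\Pi$ be a finite set of patterns.*

*(a) If $\Pi$ is tame, Max-SAT has a PTAS on $\Pi$-free formulas, with clauses of any length.*

*(b) If $\Pi$ is wild, there is $\delta>0$ such that distinguishing $\mathrm{val}(F)=1$ from $\mathrm{val}(F)\le1-\delta$ is NP-hard on $\Pi$-free formulas with at most three literals per clause.*

A *separator* of an $n$-vertex graph is a set whose removal leaves components of at most $2n/3$ vertices. An ordered multigraph is *$k$-monotone* if its edges are the pairs $\{v,\psi_i(v)\}$ for $k$ given strictly increasing partial maps $\psi_1,\dots,\psi_k$.

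**Theorem 2.** *For a finite set $\Pi$, the following are equivalent.*

*(i) $\Pi$ is wild.*

*(ii) For every $k$ there is $\ell$ such that every $k$-monotone multigraph has a $\Pi$-free ordered subdivision with between $1$ and $\ell$ new vertices on each edge, computable in polynomial time.*

*(iii) The $\Pi$-free graphs do not have separators of size $o(n)$.*

**Corollary 3.** *Each of the patterns $abcabc$ and $abba$ is tame. Each of $abcdabcd$ and $abccba$ is wild, and so is every single pattern with at least seven edges.*

We use the *monotone expanders* of Bourgain and Yehudayoff [5]. There are constants $k_0,\varepsilon_0>0$ and, for every $n$, a $k_0$-monotone graph on $n$ vertices, constructible in polynomial time, in which at least $\varepsilon_0|A|$ edges leave each set $A$ with $|A|\le n/2$.

Deleting vertices or edges preserves $\Pi$-freeness. So does contracting an interval of vertices, because the edges of a pattern have distinct ends.

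Call a pattern *straddling* if all its left ends precede all its right ends. Suppose that $\Pi$ has no straddling pattern. Then every bipartite graph, written one side after the other, is $\Pi$-free. Hence $\Pi$ is wild and (ii) holds with $\ell=1$. In the other case we have a known bound [11], [12].

**Lemma 4.** *If $\Pi$ has a straddling pattern, there is an integer $\mu$ such that every $\Pi$-free graph on $n$ vertices has at most $\mu n$ edges.*

**Proof.** Write the pattern as a permutation matrix, with left ends as rows and right ends as columns. Add a last row and a first column meeting in a $1$. A copy of this matrix in the upper triangle of an adjacency matrix has all its rows before all its columns, so it gives a copy of the pattern. By the Marcus–Tardos theorem [11], an $n\times n$ matrix avoiding a fixed permutation matrix has $O(n)$ ones. ∎

## 3. The Template and the Layers.

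**Definition.** *A template is an ordered graph $B$ with a direction $\sigma(v)\in\{+,-\}$ at each vertex. A $B$-graph is an ordered graph divided into intervals $I_v$, placed in the order of $B$, such that:*

- *every edge joins $I_u$ to $I_v$ for some edge $uv$ of $B$;*
- *when each $I_v$ is read in the direction $\sigma(v)$, no two edges between $I_u$ and $I_v$ appear in strictly opposite orders at their two ends.*

*The $B$-graph $B[K]$ has $K$ vertices in each interval, numbered in its direction. Its $j$-th layer joins the $j$-th vertices of $I_u$ and $I_v$ for every edge $uv$ of $B$.*

These are analogues of the grid classes of permutations, whose role in hardness proofs is developed in [9]. The next lemma adapts the fact that the grid class of a forest is geometric [10].

**Lemma 5.** *Suppose that the patterns of $\Pi$ have at most $b$ edges, that $B$ has no cycle of length at most $b$, and that $B[b]$ is $\Pi$-free. Then every $B$-graph is $\Pi$-free.*

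**Proof.** Take a matching of at most $b$ edges in a $B$-graph. It lies over a forest of $B$. Each interval $I_v$, read in its direction, orders the matching edges that meet it. Adjacent intervals agree on their common edges.

List the vertices of the forest so that each has at most one earlier neighbour. Two linear orders that agree on their intersection have a common extension. Merging the orders one at a time, we obtain a common extension of all of them. Sending its $j$-th edge to layer $j$ gives the same pattern in $B[b]$. ∎

We use Mader's theorem [13]: every graph of large enough average degree contains a subdivision of a given graph.

**Proposition 6.** *Let $\Pi$ be wild, with a straddling pattern. For every $K$ and every graph $S$ without isolated vertices, some template $B$ has $S$ as a minor and has $B[K]$ $\Pi$-free.*

**Proof.** The plan is to find a large minor whose vertices are far apart on the line, and to take the layers from edges at increasing distances around it. The constants are chosen in the order $d,\rho,T,Z,J,M,\Lambda,R,L,c$. The graph $G$ is chosen last.

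• **Expansion.** Let $2\varepsilon$ be a value for which tameness fails, and let $d=\lceil2\mu/\varepsilon\rceil$. For a given $c$, take a graph witnessing the failure. Remove its vertices of degree above $d$, which form a fraction at most $\varepsilon$. Then repeatedly remove a nonempty set $A$ of at most $c$ vertices with fewer than $\varepsilon|A|$ leaving edges.

This process cannot exhaust the graph. Otherwise, the high degree vertices and one end of each leaving edge would give the cut that we excluded. So there remains a $\Pi$-free graph $G$, with $n>c$ vertices and degrees at most $d$, in which at least $\varepsilon|A|$ edges leave each set with $|A|\le c$.

Consider the walk $X_0,X_1,\dots$ that starts uniformly, takes each incident edge with probability $1/(2d)$, and otherwise stays in place. Its matrix $P$ is symmetric and positive semidefinite. If $f$ is supported on at most $c$ vertices, summing over the level sets of $f^2$ and applying Cauchy–Schwarz gives Cheeger's inequality
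$$\sum_{uv\in E(G)}(f(u)-f(v))^2\ge\frac{\varepsilon^2}{2d}\|f\|^2.$$
Thus the restriction of $P$ to any $c$ vertices has norm at most $\rho=1-\varepsilon^2/(4d^2)$. It follows that $\langle1_I,P^t1_I\rangle\le\rho^t|I|$ when $|I|(d+1)^t\le c$. For any partition into cells of at most $s$ vertices, we obtain
$$\Pr[X_0\text{ and }X_t\text{ lie in the same cell}]\le\rho^t\qquad\text{if }s(d+1)^t\le c.\tag{1}$$
The bound $\rho^t$ does not depend on $s$. We can therefore fix $T$, before choosing any cells, such that
$$42\rho^T+(T+1)^2\sum_{j\ge3}6^j\rho^{(j-2)T}\le\tfrac14.\tag{2}$$

• **Signs.** Put
$$Z=168\bigl(2T(K+1)+(2T+1)^2\bigr),\qquad J=ZK^Z,\qquad M=8(2\mu+1)Z.$$
We will have $c\ge M^J$. For $0\le j\le J$, cut the line from the left into *cells of level $j$* of $M^j$ vertices, the last one possibly shorter. Let $[u]_j$ be the cell of $u$.

Take an edge $uv$, a level $j<J$, and sides $\alpha,\beta\in\{+,-\}$. The *quadrant* $(\alpha,\beta)$ is *present* if some edge $u'v'$ satisfies:

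- $u'\in[u]_{j+1}$ lies outside $[u]_j$, on its side $\alpha$;
- $v'\in[v]_{j+1}$ lies outside $[v]_j$, on its side $\beta$.

A *sign* $\tau$ is present if both quadrants with $\alpha\beta=\tau$ are present. We claim that, at each level, at most $dn/Z$ edges have no sign present.

Such an edge misses one quadrant of each sign, and these two quadrants share a coordinate. After exchanging $u$ and $v$ if necessary, it misses $(\alpha,+)$ and $(\alpha,-)$ for some $\alpha$. Fix $\alpha$ and the ordered pair $([u]_{j+1},[v]_{j+1})$. Among the corresponding edges, take one with $u$ extreme in the direction $-\alpha$. All the others meet $[u]_j$ or $[v]_j$, so there are at most $2dM^j$ edges in all.

By Lemma 4 applied to the contracted graph, at most $(2\mu+1)\cdot2n/M^{j+1}$ ordered pairs of cells of level $j+1$ carry an edge. With the two choices of $\alpha$, the total is at most $8d(2\mu+1)n/M=dn/Z$, as claimed.

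• **Scales.** For $0\le i\le Z$, divide the levels $0,\dots,J-1$ into consecutive *ranges* of length $K^i$. For a range, count the pairs (edge, sign) such that the sign is present at some level of the range. Let $p_i$ be the mean of this count over the ranges. Since $0\le p_0\le\dots\le p_Z\le dn$, some $i<Z$ has $p_{i+1}-p_i\le dn/Z$.

Choose at random a range $\{a,\dots,a'-1\}$ of length $K^{i+1}$. It has $K$ subranges of length $K^i$. Call an edge *good* if one same sign is present at some level of each subrange. An edge that is not good either has no sign at level $a$, or has fewer signs in some subrange than in the range. The expected number of such edges is at most
$$dn/Z+K(p_{i+1}-p_i)\le(K+1)dn/Z.$$

Call the cells of level $a$ *small* and those of level $a'$ *large*. Two vertices are *near* if they share a large cell, and *merged* if they share a small cell. A given pair is near but not merged for at most one range, and there are at least $Z$ ranges.

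A walk is *clean* if all its edges are good and any two near vertices on it are merged. One step uses a given edge with probability $1/(dn)$. By the union bound and the choice of $Z$, we can fix a range for which a walk of $2T$ steps is unclean with probability at most $1/168$.

• **A sparse graph of walks.** Put $\Lambda=36(T+1)^2M^J$. Let $R$ be large, as specified below, and put $L=8R+2$ and $c=M^J(d+1)^{LT}$. Then (1) applies to the large cells for all $t\le LT$.

Sample $3n$ independent walks of $T$ steps, called *strands*. Two strands *touch* if a vertex of one is near a vertex of the other. A *chain* is a sequence of distinct strands, each traversed in either direction and starting where the previous one ends. For any property of walks of $jT$ steps that has probability $p$, the expected number of chains of $j$ strands with this property is at most
$$(6n)^jn^{-(j-1)}p=6^jnp.$$

Call a chain of $j$ strands *bad* in either of two cases:

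- $j\le2$, and the chain is closed or unclean;
- $3\le j\le L$, and its first and last strands touch.

By (1), a closed walk in the first case has probability at most $\rho^T$, and the second case has probability at most $(T+1)^2\rho^{(j-2)T}$. By (2), the expected number of bad chains is at most $n/4+42n/168=n/2$.

Two given strands touch with probability at most $(T+1)^2M^J/n$. Hence the expected number of strands touching more than $\Lambda$ others is at most $n/4$.

Delete these strands, and one strand from each bad chain. For some sample, more than $2n$ strands remain. View them as edges joining their ends, and take a subgraph $W$ of minimum degree at least $3$. Since it has no bad chain, $W$ has no cycle of length at most $L$.

• **Separating distant strands.** We form clusters as in [14]. Take a maximal set of *centres* at pairwise distances above $2R$ in $W$. Assign each vertex to its nearest centre, breaking ties by a fixed order of the centres.

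Each cluster induces a tree of radius at most $2R$ and has at least $2^R$ vertices. Since degrees are at least $3$, at least $2^R$ strands leave it. Two clusters are joined by at most one strand. For two adjacent clusters, their *route* is the chain of at most $4R+1$ strands that joins their centres inside their union.

A *blocker* of a route is any other cluster containing an end of a strand that touches a strand of the route. There are at most $2\Lambda(4R+1)$ blockers. Select each cluster independently with probability $q=1/(4\Lambda(4R+1))$. Keep a route if its two clusters are selected and no blocker is. This has probability at least $q^2/2$.

The expected number of kept routes is thus at least $2^Rq/4$ times the expected number of selected clusters. This ratio tends to infinity with $R$. Let $m$ be large in terms of $S$. By Mader's theorem, we can fix $R$ so that, for some selection, the graph of clusters and kept routes contains a subdivision of the complete graph $K_m$ whose paths all have at least three routes.

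Two kept routes without a common cluster have no near vertices, by the definition of blockers. Two routes with a common cluster form a tree of at most $L$ strands. Any two of these strands are the first and last of a chain, and that chain is not bad. We conclude that **any two near vertices on the kept routes are merged**.

• **The template.** Let $B_0$ have as vertices the small cells met by the kept routes, with the edges that these routes give between distinct cells. Its vertices lie in distinct large cells.

Each route gives a connected subgraph of $B_0$, and routes without a common cluster give disjoint subgraphs. For a branch vertex $x$ of the subdivision, let $Y_x$ be the union of the subgraphs given by the first routes of its $m-1$ paths. The $Y_x$ are connected and disjoint. The inner routes of the path from $x$ to $y$ connect $Y_x$ to $Y_y$. They avoid all other $Y_z$ and the inner routes of all other paths. So $B_0$ has a $K_m$ minor, which we represent by $m$ disjoint trees with one edge between each two.

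Each edge $uv$ of $B_0$ comes from a good edge, and receives a sign $\tau(uv)$ present in every subrange. On each tree, choose directions with $\sigma(u)\sigma(v)=\tau(uv)$. By reversing whole trees at random, we can make this equation hold on at least half of the connecting edges. Let $B$ consist of the edges of the model where it holds. For $m$ large, Mader's theorem shows that $B$ has $S$ as a minor.

For $v\in V(B)$ and $1\le j\le K$, let $I_v^j$ be the part of $[v]_{a+jK^i}$ that lies outside $[v]_{a+(j-1)K^i}$ on the side $\sigma(v)$. These intervals follow each other in the direction $\sigma(v)$, inside the large cell of $v$. For an edge $uv$ of $B$, the quadrant $(\sigma(u),\sigma(v))$ is present in the $j$-th subrange. Hence $G$ has an edge between $I_u^j$ and $I_v^j$. Contracting these intervals and deleting what is not needed gives $B[K]$, which is therefore $\Pi$-free. ∎

## 4. New Vertices.

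**Proof of Theorem 2.** Assume (i). We have already treated the case without a straddling pattern. Let $b\ge2$ bound the number of edges of a pattern. Let $S$ consist of $k$ cycles of length $b+2$ sharing exactly one vertex.

Apply Proposition 6 with $K=b$. After passing to a subgraph, $B$ consists of a tree and $k$ internally disjoint paths with both ends in that tree, possibly equal. Each path has more than $b$ inner vertices, all outside the tree. By Lemma 5, every $B$-graph is $\Pi$-free.

Choose a root $r$ of the tree. Given a $k$-monotone multigraph, put its vertices in $I_r$, in the direction $\sigma(r)$. Send each edge $\{v,\psi_i(v)\}$ from $r$ through the tree, along the $i$-th path, and back through the tree to $r$. Create a new vertex in each interval visited on the way.

Give a new vertex the key $(v,i,0)$ until the edge re-enters the tree, and the key $(\psi_i(v),i,1)$ from then on. Sort each interval other than $I_r$ lexicographically by keys, in its direction.

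Over the last edge of the $i$-th path, order is preserved because $\psi_i$ is increasing. Every other edge joins two equal keys, or joins a vertex of $I_r$ to a key beginning with that vertex. So the subdivision is a $B$-graph. Since $B$ is fixed, this proves (ii).

Assume (ii) and apply it to the monotone expanders. Subdividing each edge of a bounded degree expander a bounded number of times gives a bounded degree expander. Its separators have linear size, which proves (iii). Finally, a tame set clearly gives separators of size $o(n)$, so (iii) implies (i). ∎

## 5. Proofs Checked by Shifts.

The *conflict multigraph* of a formula has one edge for each pair of opposite literal occurrences in distinct clauses.

**Proposition 7.** *There are $k$ and $\delta_0>0$ such that distinguishing $\mathrm{val}(F)=1$ from $\mathrm{val}(F)\le1-\delta_0$ is NP-hard for formulas with at most three literals per clause and a $k$-monotone conflict multigraph.*

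We follow the composition scheme of [15], with the vanishing test of [16], a variant of the linearity test of [17], and the expander replacement of [18]. The additional work is to make every query a shift.

**Definition.** *A box is a product $R=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_p}$. A shear of $R$ adds to each coordinate an arbitrary function of the preceding coordinates. A system on $R$ consists of:*

- *unknown tables $R\to\{0,1\}^\ell$, each allowed to depend only on a prescribed set of coordinates;*
- *queries $(A_1,U_1),\dots,(A_q,U_q)$, each made of a table and a shear;*
- *for each $r\in R$, a circuit $C_r$ applied to $A_1(U_1r),\dots,A_q(U_qr)$.*

*Its width is the total number of coordinates, tables and queries. Its gap is the least possible fraction of rejecting circuits.*

A *tester* handles the circuits $C$ of size at most $s$, inputs included, with $q$ input blocks of $\ell$ bits. It assigns to each $C$ a system on a fixed box $R'$, with some auxiliary tables and $q$ input tables that depend only on the last coordinate. Only the shears and the circuits may vary with $C$. The tester also has an encoding of blocks as input tables and a decoding of arbitrary input tables as blocks, both independent of $C$. We require two properties:

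- If $C$ accepts some blocks, their encodings extend to tables that no circuit rejects.
- If $C$ rejects the decodings of the input tables, a fraction at least $\kappa$ of the circuits reject, whatever the auxiliary tables.

A system on $R$ can be *composed* with a tester to give a system on $R\times R'$. Replace each table $A$ by a table $\hat A(r,r')$ that depends on the coordinates allowed to $A$ and on the last coordinate of $r'$. For each $r$, apply the tester of $C_r$ to the tables $\hat A_i(U_ir,\cdot)$, letting the auxiliary tables also depend on all of $r$.

The new queries have the form $(r,r')\mapsto(Ur,U'_rr')$, so they are shears. A zero gap stays zero. Decoding each $\hat A(r,\cdot)$ shows that the new gap is at least $\kappa$ times the old one.

**Lemma 8.** *For fixed $q$ there are two testers, with width and $\kappa>0$ depending only on $q$, constructible in time polynomial in $s$ and $|R'|$:*

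*(a) one with $|R'|=s^{O(1)}$ and circuits of size $(\log s)^{O(1)}$;*

*(b) one with $|R'|=2^{s^{O(1)}}$ and circuits of size $O(1)$.*

**Proof of (a).** Introduce a variable for each gate. Acceptance by $C$ becomes the satisfiability of $N=O(s)$ non-tautological clauses, numbered from $0$, on variables $y_0,\dots,y_{N-1}$. The first $q\ell$ variables are the inputs. By padding, $N$ depends only on $s$.

Let $h$ be the least power of two above $\log_2N$ and above a large constant depending on $q$. Let $m$ be the least odd integer with $h^m>N^2$. Then $m\le h$ and $h^m\le N^2h^2$. Consider the fields $\mathbb H,\mathbb F,\mathbb K_0,\mathbb K$ of orders $h,h^4,h^m,h^{4m}$.

Since $m$ is odd, an $\mathbb H$-basis of $\mathbb K_0$ is an $\mathbb F$-basis of $\mathbb K$. It identifies $\mathbb K$ with $\mathbb F^m$ and $\mathbb K_0$ with $\mathbb H^m$. Multiplication by an element of $\mathbb K$ is a linear map of $\mathbb F^m$. Put $D=4mh$, so that $D/|\mathbb F|\le4/h^2$.

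The *extension* of a function $\mathbb K_0\to\mathbb F$ is the polynomial of individual degrees below $h$ that agrees with it. Let $\omega$ generate $\mathbb K_0^*$. We encode a block by the extension of the function equal to its $j$-th bit at $\omega^j$, for $0\le j<\ell$, and to zero elsewhere. We decode a table by taking a nearest polynomial of degree at most $D$ and reading these positions. If the values read are not bits, we return zeros.

View $\omega^{iN+j}$ as the position $(i,j)$ of an $N\times N$ grid. For input functions $A_1,\dots,A_q$, consider the following equations in $Y,Z$, for all $x\in\mathbb K_0$:
$$\begin{aligned}
&Y(x)^2-Y(x)=0,\\
&e_1(x)\,\bigl(Y(\omega^Nx)-Y(x)\bigr)=0,\\
&Z(x)-\bigl(u(x)+v(x)Y(x)\bigr)\bigl(e_2(x)+(1-e_2(x))Z(\omega^{-1}x)\bigr)=0,\\
&e_3(x)\,Z(x)=0,\\
&e_4(x)\,\bigl(A_a(x)-Y(\omega^{(a-1)\ell}x)\bigr)=0\qquad(1\le a\le q).
\end{aligned}$$
Here $e_1,e_2,e_3,e_4$ indicate respectively all rows but the last, the first column, the last column, and the first $\ell$ positions. At $(i,j)$, the factor $u+vY$ is $1-Y$, $Y$ or $1$, according as clause $i$ contains $y_j$, its negation, or neither. Outside the grid, $u=v=0$.

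Thus every row of $Y$ holds the same Boolean assignment, and $Z$ checks clause $i$ along row $i$. The equations are solvable exactly when the values $A_a(\omega^j)$, $j<\ell$, form an input accepted by $C$.

Replace the coefficients by their extensions, and call the left sides $P_e$. For the extensions of a solution, $P_e$ has degree at most $D$ and vanishes on $\mathbb H^m$. Polynomial division gives
$$P_e(x)=\sum_{i=1}^m(x_i^h-x_i)\,Q_{e,i}(x),\qquad\deg Q_{e,i}\le D.\tag{3}$$

The tester has $q+1$ *point tables* on $\mathbb K^*$: the $A_a$, and one vector-valued table $V=(Y,Z,(Q_{e,i}))$. Each point table $f$ has a *line table* $L_f(\theta,g)$ on $\mathbb K\times\mathbb K^*$. Its entries are polynomials in $t$ of degree at most $D$, vector-valued in the case of $V$.

Take $R'=\mathbb K\times\mathbb F\times\mathbb K^*$. Number the first two factors arbitrarily and the last by discrete logarithms. The circuit $(\theta,t,g)$ checks (3) at $x=g$. Unless $\theta+t=0$, it also checks
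$$L_f(\theta,g)(t)=f((\theta+t)g)$$
for each point table $f$.

Every query multiplies $g$ by a nonzero element depending only on $(\theta,t)$, taken to be $1$ for an unused query. So every query is a shear. The sizes are as stated, and accepted inputs pass all the checks.

Suppose now that a fraction less than $\kappa$ of the circuits reject. We use the low degree test [19, Theorem 7]. If $|\mathbb F|/D$ is large enough and polynomials $L_{x,y}$ of degree at most $D$ satisfy $\Pr_{x,y,t}[L_{x,y}(t)\ne f(x+ty)]\le\beta\le1/10$, then $f$ is within relative distance $2\beta$ of a polynomial of degree at most $D$.

Extend the point tables by zero at the origin. Since $(\theta g,g)$ is uniform on $\mathbb K\times\mathbb K^*$, the test applies with $\beta=\kappa+2/|\mathbb K|$. It applies to each $A_a$ and to each linear combination $\lambda\cdot V$.

When $6\beta<1-D/|\mathbb F|$, the polynomial near $\lambda\cdot V$ depends linearly on $\lambda$, by the Schwartz–Zippel lemma. Write it as $\lambda\cdot\tilde V$. Averaging over $\lambda$ shows that $V$ is within $4\beta$ of $\tilde V$.

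The check of (3) reads $O(q)$ entries, each uniformly distributed. So the nearby polynomials satisfy (3) on a fraction $1-O(q\beta)$ of the points. Both sides have degree at most $3D$. For $\kappa$ small and $h$ large, (3) is therefore an identity. Hence the $P_e$ vanish on $\mathbb K_0$, and $C$ accepts the decoded blocks.

**Proof of (b).** We use assignment testers [20]. For fixed $\beta>0$, a circuit can be turned in polynomial time into Boolean constraints of constant arity $q_0$, on its inputs and on auxiliary bits. Accepted inputs extend to satisfy all the constraints. Inputs at relative distance at least $\beta$ from every accepted input violate a constant fraction $\kappa_0$, whatever the auxiliary bits.

Fix an explicit binary linear code of constant relative distance and polynomial length. Apply the result to the circuit that checks that its $q$ blocks are codewords whose messages are accepted by $C$. Take $\beta$ equal to the relative distance of the code divided by $2q$. If $C$ rejects the messages of the nearest codewords, a fraction $\kappa_0$ of the constraints fail.

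By repeating and padding the constraints, at the cost of halving $\kappa_0$, we make their number $N$ independent of $C$. We also pad the $q$ blocks and the auxiliary block to a common length $n=s^{O(1)}$.

For a block $z_1\dots z_n$, put $a=\sum_j4z_j8^{n-j}$. Let $f(x)\in\mathbb Z_8$ be the first of the $n$ octal digits of $ax\bmod8^n$. Then
$$f(x+y)-f(x)-f(y)\in\{0,1\},\qquad f(8^{j-1})=4z_j.$$
An input is encoded by the table $f$ of its codeword.

Take $R'=\mathbb Z_N\times\mathbb Z_{8^n}\times\mathbb Z_{8^n}$. Each of the $q+1$ blocks has a table $f(x)$ and an auxiliary table $g(y)$. The circuit $(i,y,x)$ first checks $f(x+y)-f(x)-g(y)\in\{0,1\}$ in every block.

It then checks the $i$-th constraint. It reads a bit $z_j$ as $0$ if $f(x+8^{j-1})-f(x)\in\{0,1\}$ and as $1$ if this difference is in $\{4,5\}$. Otherwise it rejects. Making each shifted query in every block, and ignoring the unneeded answers, keeps the list of queried tables fixed. All queries are shears, and accepted inputs pass with $g=f$.

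To decode $f$, take for each $j$ the more frequent reading over $x$, and then the message of a nearest codeword.

Suppose that a fraction less than $\kappa$ of the circuits reject. Fix a shift $t$, take independent $x,x'$, and put $y=x'-x$. With probability at least $1-2\kappa$, the first check passes at both $(y,x)$ and $(y,x+t)$. In that case
$$\bigl(f(x'+t)-f(x')\bigr)-\bigl(f(x+t)-f(x)\bigr)\in\{-1,0,1\},$$
so $x$ and $x'$ do not give opposite readings. The less frequent reading of any bit thus has probability at most $\sqrt\kappa$. The more frequent readings violate a fraction at most $\kappa+q_0\sqrt\kappa$ of the constraints. For small $\kappa$ this is below $\kappa_0$, and $C$ accepts the decoded blocks. ∎

**Proof of Proposition 7.** An instance of SAT of size $n$ is a system on a one-point box, with gap $0$ or $1$. Compose it twice with tester (a). The circuits now have size $(\log\log n)^{O(1)}$. Compose once with tester (b). We obtain a system on a box $R$ of polynomial size, with constant width and circuits of constant size. Its gap is zero if the instance is satisfiable, and at least a positive constant otherwise.

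Now make every entry $A(r)$ a separate unknown. For each coordinate on which $A$ must not depend, put a monotone expander on every line in that direction, the same on all these lines. Require equal entries along its edges.

Suppose that at most $\xi|R|$ of these equalities fail. By expansion, resampling one forbidden coordinate changes $A$ with probability $O(\xi)$. The same holds for resampling all of them, since their number is bounded. Fixing their best values gives a table with the prescribed dependence within distance $O(\xi)$ of $A$. Shears are bijections, so this changes the inputs of a fraction $O(\xi)$ of the circuits. Hence an unsatisfiable instance forces $\Omega(|R|)$ failures among circuits and equalities.

Express each circuit and each equality by $O(1)$ non-tautological clauses of at most three literals, with private auxiliary variables. This gives $O(|R|)$ clauses and a constant $\delta_0$.

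Order $R$ lexicographically. A shear is a union of at most $2^p$ increasing partial maps, one for each set of coordinates in which the addition wraps around. An increasing partial map applied to one coordinate is also increasing on $R$.

Each clause can thus be named by an index $r\in R$ and one of $O(1)$ types. Its variables have indices $\psi(r)$, where $\psi$ belongs to a bounded family of increasing partial maps. Order the clauses by index and then by type. The conflicts between two types follow the increasing maps $\psi'^{-1}\circ\psi$, with bounded multiplicities. So the conflict multigraph is $k$-monotone for a constant $k$. ∎

## 6. The Two Cases.

**Proof of Theorem 1.**

• **Approximation.** Let $\Pi$ be tame. It then has a straddling pattern, and Lemma 4 applies. Let $F$ have $n$ clauses and fix $0<\varepsilon<1$. Set aside the clauses of degree above $d=\lceil2\mu/\varepsilon\rceil$. There are at most $\varepsilon n$ of them. Let $c$ be given by tameness for $\varepsilon/(2d)$.

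In any remaining induced subgraph with $n'>0$ vertices, the components given by tameness have total size at least $n'/2$, and at most $\varepsilon n'/2$ edges leave them. So some nonempty set $A$ of at most $c$ vertices has at most $\varepsilon|A|$ outside neighbours. Find one by exhaustive search, make it a block, set its neighbours aside, and repeat on the rest.

At most $2\varepsilon n$ clauses are set aside in all, and there are no conflicts between blocks. In each block, try all ways of choosing at most one literal per clause, and keep a largest consistent choice. This takes polynomial time. The union of these choices is consistent and is within $2\varepsilon n$ of the optimum. Since the optimum is at least $n/2$, the ratio is at least $1-4\varepsilon$.

• **Hardness.** Let $\Pi$ be wild. Take a formula $F_0$ with $n$ clauses from Proposition 7, and subdivide its conflict multigraph by Theorem 2(ii).

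Give each literal occurrence a fresh variable, and replace each clause by the positive clause of these variables. For a conflict between occurrences $z,z'$ that received $t$ new vertices, add the $t$ clauses
$$(-z,w_1),\ (-w_1,w_2),\ \dots,\ (-w_{t-1},-z')$$
with fresh variables $w_i$. For $t=1$ this is the single clause $(-z,-z')$. List all the clauses in the order of the subdivision. The resulting formula $F$ has exactly this subdivision as its conflict graph, so it is $\Pi$-free. It has at most $(1+k\ell)n$ clauses.

If $F_0$ is satisfiable, give each occurrence its truth value and give each $w_i$ the value of its $z$. This satisfies $F$.

Conversely, take an assignment that violates $u$ clauses of $F$. Discard each clause of $F_0$ whose positive copy fails, and one end of each conflict whose path has a failing clause. At most $u$ clauses are discarded. Choose in each remaining clause an occurrence whose variable is true. No two chosen literals are opposite. Hence $\mathrm{val}(F_0)\le1-\delta_0$ implies $u\ge\delta_0n$, and we can take $\delta=\delta_0/(1+k\ell)$. ∎

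**Proof of Corollary 3.** The patterns $abcabc$ and $abba$ are straddling. Suppose that one of them is wild. Proposition 6, with $S=K_4$, gives a template $B$ such that $B[3]$ avoids it and some vertex $v$ has three neighbours.

Close the line into a circle, and let $u_1,u_2,u_3$ be these neighbours in circular order after $v$. Let $x_1<x_2<x_3$ be the vertices of $I_v$. The edges from $x_j$ to $I_{u_j}$ cross pairwise and form $abcabc$. The edges from $x_j$ to $I_{u_{4-j}}$ do not cross, and two of them leave $I_v$ on the same side. These two form $abba$. Both patterns occur, a contradiction.

By [6], there are arbitrarily large bounded degree expanders whose edges split into three sets without crossings, for some order of the vertices. For another order, they split into two sets without nestings. The first order avoids $abcdabcd$ and the second avoids $abccba$, so these patterns are wild.

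A pattern that is not straddling is wild by Section 2. A straddling pattern with at least seven edges contains $abcdabcd$ or $abccba$, by the Erdős–Szekeres theorem, so it is wild too. ∎

## 7. Conclusion.

If P ≠ NP, finitely many forbidden interlacings give a PTAS for Max-SAT exactly when they force sublinear separators. The non-interlaced formulas of [1] can be relaxed to formulas without three pairwise interlaced conflicts, at the price of an arbitrarily small error. The next relaxation, from three to four, is already hard.

We have not classified the exact complexity of SAT for tame sets, and we give no procedure that decides whether a set is tame. The constants in Proposition 6 are very large, so the true separator size of $abcabc$-free graphs remains to be found. Our proof also leaves open infinite sets of patterns, where Lemma 5 does not apply, and patterns whose edges share ends, where intervals cannot be contracted.

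[1] S. Burckel, Non-Interlaced SAT is in P, arXiv (2018).

[2] R. Ganian, S. Szeider, New width parameters for SAT and #SAT, Artif. Intell., 295 (2021).

[3] R.J. Lipton, R.E. Tarjan, Applications of a planar separator theorem, SIAM J. Comput., 9 (1980).

[4] Z. Dvořák, Thin graph classes and polynomial-time approximation schemes, arXiv:1704.00125.

[5] J. Bourgain, A. Yehudayoff, Expansion in $SL_2(\mathbb R)$ and monotone expanders, Geom. Funct. Anal., 23 (2013).

[6] V. Dujmović, A. Sidiropoulos, D.R. Wood, Layouts of expander graphs, arXiv:1501.05020.

[7] É. Bonnet, M. Dumas, J. Duron, Independent set hardness in graphs of bounded twin-width and low-radius merge-width, arXiv:2607.00244.

[8] I. Dinur, O. Meir, Derandomized parallel repetition via structured PCPs, arXiv:1002.1606.

[9] V. Jelínek, M. Opler, J. Pekárek, Long paths make pattern-counting hard, and deep trees make it harder, IPEC (2021).

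[10] M.H. Albert, M.D. Atkinson, M. Bouvel, N. Ruškuc, V. Vatter, Geometric grid classes of permutations, Trans. Amer. Math. Soc., 365 (2013).

[11] A. Marcus, G. Tardos, Excluded permutation matrices and the Stanley–Wilf conjecture, J. Combin. Theory Ser. A, 107 (2004).

[12] M. Klazar, A. Marcus, Extensions of the linear bound in the Füredi–Hajnal conjecture, Adv. Appl. Math., 38 (2007).

[13] W. Mader, Homomorphieeigenschaften und mittlere Kantendichte von Graphen, Math. Ann., 174 (1967).

[14] C. Thomassen, Girth in graphs, J. Combin. Theory Ser. B, 35 (1983).

[15] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM, 45 (1998).

[16] E. Ben-Sasson, M. Sudan, Short PCPs with polylog query complexity, SIAM J. Comput., 38 (2008).

[17] M. Blum, M. Luby, R. Rubinfeld, Self-testing/correcting with applications to numerical problems, J. Comput. System Sci., 47 (1993).

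[18] C.H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, J. Comput. System Sci., 43 (1991).

[19] K. Friedl, M. Sudan, Some improvements to total degree tests, arXiv:1307.3975.

[20] I. Dinur, The PCP theorem by gap amplification, J. ACM, 54 (2007).
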